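# Amplifying a Strong Instrument with Many Weak Instruments and Many Outcomes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pooling one strong instrument with many weak instruments gives no first-order gain in the combination test of Dou, Min, Wang and Zhang (2025). We show that it can give an arbitrarily large gain when many auxiliary outcomes are observed. We construct new instruments from self-avoiding walks through the clusters. Under bounded cluster sizes, moment conditions and upper bounds on signal strength, the resulting test is valid with heteroskedastic errors and needs no exclusion restriction for the auxiliary outcomes. We then study a homoskedastic Gaussian model with known covariance in which every outcome satisfies the exclusion restriction. Under the same signal bounds, and provided the attainable gain is bounded, we find the local maximin power over all tests. Our test attains it as the walks lengthen if leverage is small. In one regime of this model, the many instruments on their own cannot be consistently distinguished from irrelevant ones. They nevertheless multiply the information in the strong instrument by exactly $1/(1-\lambda)$, where $\lambda\in(0,1)$ is a signal-to-noise ratio.

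## 1 Introduction

Applied instrumental variables (IV) studies often have one strong instrument and a long list of weaker ones. Examples are quarter of birth and its interactions (Angrist and Krueger, 1991), a shift-share instrument and its shares (Goldsmith-Pinkham, Sorkin and Swift, 2020), and a lead genetic variant and the remaining variants. Dou, Min, Wang and Zhang (2025), henceforth DMWZ, show how to pool the two sources without losing asymptotic power. Their gain disappears when the $K$ additional instruments are weak in the sense of Mikusheva and Sun (2022), that is, when their concentration parameter $A$ is $O(\sqrt K)$.

Administrative and genetic data also record many outcomes besides the one of interest. Classical theory gives no reason to use them. When all equations share a regressor and instruments, three-stage least squares (Zellner and Theil, 1962) reduces to two-stage least squares.

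This paper shows that these two resources, each useless alone, can be very informative together. The strong instrument gives noisy estimates of the effects on $J$ auxiliary outcomes. These estimates define an index of outcomes that responds to the treatment. Regressing the index on the many instruments yields a new instrument, and the step can be repeated. If no cluster is used twice, every new instrument is exogenous. In the leading regime, a strong instrument with concentration parameter $\mu^2$ generates asymptotically orthogonal instruments with concentration parameters $\lambda\mu^2,\lambda^2\mu^2,\dots$.

We establish three results.

1. **Validity (Theorem 4.1).** GMM with the new instruments gives a valid Wald interval under heteroskedasticity and clustering. With probability approaching one, it is no longer than the benchmark interval. We assume bounded clusters, bounded fourth moments, $K,J,\mu\to\infty$, and upper bounds on the strength and concentration of the signals. The instruments may affect the auxiliary outcomes directly.

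2. **Efficiency among all tests (Theorems 4.2 and 4.3).** Suppose that errors are Gaussian and homoskedastic with known covariance, and that every outcome satisfies the exclusion restriction. Under the same strength bounds, the maximin information is the fixed point of an explicit scalar map, provided that this fixed point is within a constant factor of the information in the DMWZ test. With small leverage, our test attains it as the number of steps grows.

3. **Amplification (Theorem 4.4).** This Gaussian model has a regime in which the many instruments, even with all the outcomes, cannot be detected consistently and give trivial worst-case power against fixed alternatives. Combined with the strong instrument, they raise the information from $\mu^2$ to $\mu^2/(1-\lambda)$. Every $\lambda\in(0,1)$ occurs.

**Relation to the literature.** Inference with many instruments is developed by Bekker (1994), Chao et al. (2012), Mikusheva and Sun (2022), Lim, Wang and Zhang (2024) and, for clustered data, Kolesár et al. (2026). The optimality results of Chioda and Jansson (2009) and Anderson, Kunitomo and Matsushita (2010) concern one structural equation. That of DMWZ concerns tests built from their Wald, Lagrange multiplier (LM) and Anderson–Rubin statistics. Chattopadhyay and Chatterjee (2026) use auxiliary outcomes for a different purpose, namely to learn which instruments are valid.

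Our Gaussian model is a spiked matrix model with side information. The value $\lambda=1$ is the threshold of Baik, Ben Arous and Péché (2005). Undetectability below it is known from Onatski, Moreira and Hallin (2013) and Perry et al. (2018), and we use the second-moment method as in the latter paper. Our scalar map is the Gaussian state evolution of Fletcher and Rangan (2018), and $1/(1-\lambda)$ is the familiar mean-field linear response.

The closest exact results are those of Miolane (2017) and Behne and Reeves (2022). Montanari and Wu (2022) treat diverging aspect ratios. Such results determine a normalized estimation error up to an additive $o(1)$. In our leading regime the entire gain lies inside that $o(1)$, so we prove a bound with vanishing *relative* error (Lemmas A.6 and A.7).

Self-avoiding walks were used for network and spiked matrix models by Massoulié (2014), Hopkins and Steurer (2017) and Ding, Hopkins and Steurer (2020). We use them as instruments, derive their cluster-robust distribution theory, and prove that they are efficient for the structural parameter.

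**Structure of the paper.** Section 2 gives a rule of thumb. Section 3 defines the procedure, Section 4 states the theory, Section 5 discusses implementation, and Section 6 concludes. All proofs are in the appendices.

**Notation.** For a matrix $M$, $M_{[g]}$ denotes the rows in cluster $g$ and $M_{[g,h]}$ the $(g,h)$ block. The norm $\|\cdot\|$ is Euclidean or Frobenius, and $\|\cdot\|_{op}$ is the operator norm. Limits are as $n\to\infty$, and $C$ denotes a constant that does not depend on $n$. The $1-\alpha$ quantile of $\chi^2_1$ is $\mathbb C_\alpha$.

## 2 Rule of Thumb and Numerical Illustration

Standardize the errors to have identity covariance. Let $B$ be the sum of the squared effects of the treatment on the $J$ standardized auxiliary outcomes, and put
$$\lambda=\frac{A^2}{K}\cdot\frac{B^2}{J}.$$
The first factor is the squared identification strength of the many instruments. The second is its counterpart for the outcomes, and it can offset a vanishing first factor.

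In the regime of Theorem 4.4, with $\lambda<1$, the efficient interval is shorter than the benchmark interval by the fraction $1-\sqrt{1-\lambda}$. This is 10% at $\lambda=0.19$ and 50% at $\lambda=0.75$.

Outside that regime one should use the fixed point in Section 4.2. For example, take $K=J=10^4$, $\mu^2=10$, $A=100$ and $B=80$. Without the auxiliary outcomes the information is about $11.0$, which shortens the interval by 5%. With them it is about $21.2$, which shortens it by 31%. These figures evaluate the asymptotic formula and are not simulation results.

## 3 Model and Preliminaries

### 3.1 Setup

There are $n$ observations in $G$ clusters of sizes $n_g$. We observe an outcome $Y\in\mathbb R^n$, a regressor $X\in\mathbb R^n$ and auxiliary outcomes $H\in\mathbb R^{n\times J}$, with
$$Y=X\beta+e,\qquad X=\Pi+V,\qquad H=\Gamma+U .$$
The means $\Pi$ and $\Gamma$ are nonrandom. The vectors $\xi_g=\operatorname{vec}(e_{[g]},V_{[g]},U_{[g]})$ are independent and have mean zero. Controls are discussed in Section 5.

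The instruments are fixed. The benchmark instrument is a unit vector $z$, and $\mu=z^\top\Pi$. The many instruments, after $z$ is partialled out, are the orthonormal columns of $Z\in\mathbb R^{n\times K}$. Let $P=ZZ^\top$, let $\bar P$ be its block diagonal part, and put $Q=P-\bar P$.

### 3.2 Walk Instruments

For $\ell\ge0$, expand the products
$$(KJ)^{-\ell/2}(QHH^\top)^\ell z\qquad\text{and}\qquad K^{-1/2}(KJ)^{-\ell/2}(QHH^\top)^\ell QX \tag{3.1}$$
as sums over sequences of clusters. Delete every term in which a cluster occurs twice, counting the cluster at which the vector is evaluated. Call the results $f_{2\ell}$ and $f_{2\ell+1}$. Thus $f_0=z$, $f_1=QX/\sqrt K$, and
$$f_{2,[g]}=\frac1{\sqrt{KJ}}\sum_{g_1,g_2:\ g,g_1,g_2\text{ distinct}}Q_{[g,g_1]}H_{[g_1]}H_{[g_2]}^\top z_{[g_2]} .$$
The first two instruments underlie the Wald and jackknife LM statistics of DMWZ.

Fix $L\geq 0$ and let $F=(f_0,\dots,f_{2L})$. Define $\hat d=F^\top X$ and $\Sigma=\operatorname{Var}(F^\top e)$. The population analogue of $\hat d$ is the vector $d$ with entries
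$$d_{2\ell}=(KJ)^{-\ell/2}\,\Pi^\top(Q\Gamma\Gamma^\top)^\ell z,\qquad d_{2\ell+1}=K^{-1/2}(KJ)^{-\ell/2}\,\Pi^\top(Q\Gamma\Gamma^\top)^\ell Q\Pi .$$

### 3.3 Combination Test

Let $f_k^{(-h)}$ be $f_k$ computed with $X_{[h]}$ and $H_{[h]}$ set to zero. For $r\in\mathbb R^n$, put
$$a_{k,g}(r)=r_{[g]}^\top f_{k,[g]},\qquad a_{k,gh}(r)=r_{[g]}^\top\big(f_{k,[g]}-f^{(-h)}_{k,[g]}\big),$$
$$\hat\Sigma(r)_{kl}=\sum_g a_{k,g}(r)a_{l,g}(r)+\sum_{g\ne h}a_{k,gh}(r)a_{l,hg}(r).$$
The second sum extends the cross term of Chao et al. (2012).

Let $\hat\beta_0=z^\top Y/z^\top X$ and $\hat\Sigma=\hat\Sigma(Y-X\hat\beta_0)$. Define
$$\hat{\mathcal I}_L=\hat d^\top\hat\Sigma^{-1}\hat d,\qquad \hat\beta_L=\frac{\hat d^\top\hat\Sigma^{-1}F^\top Y}{\hat{\mathcal I}_L},\qquad T_L(\beta_0)=\hat{\mathcal I}_L^{1/2}(\hat\beta_L-\beta_0).$$
The test $\phi_{n,L}$ rejects $\beta=\beta_0$ when $T_L^2(\beta_0)\ge\mathbb C_\alpha$. The confidence interval is $\hat\beta_L\pm(\mathbb C_\alpha/\hat{\mathcal I}_L)^{1/2}$. The case $L=0$ is the usual cluster-robust Wald procedure, which we also use whenever $\hat\Sigma$ is not positive definite.

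## 4 Large-Sample Theory

### 4.1 General Assumptions and Validity

**Assumption 1.**

1. For all $g$ and all unit vectors $t$, $\mathbb E(t^\top\xi_g)^4\le C$ and $\mathbb E(t^\top\xi_g)^2\ge1/C$.
2. $K,J\to\infty$, $\max_g n_g\le C$, $\|\bar P\|_{op}\le1-1/C$ and $\max_g\|z_{[g]}\|\to0$.

**Assumption 2.** Let $M=(0,\Pi,\Gamma)\in\mathbb R^{n\times(J+2)}$ be the mean of $(e,X,H)$.

1. $\mu\to\infty$.
2. $\|M\|^2\le C\sqrt{KJ}$, $\|\Pi\|^2\le CK$ and $\|\Gamma^\top z\|^2\le CJ$.
3. $\max_g\|M_{[g]}\|\to0$ and $\max_g\|(QM)_{[g]}\|\le C$.

**Remark 4.1.** Assumption 1 allows heteroskedasticity and dependence within clusters, including dependence between $e$ and $U$. It excludes strong factors in $U$.

Assumption 2.2 bounds the signals from above. It permits $\Gamma=0$ and irrelevant many instruments, and it imposes no relation between $\Gamma$ and $\Pi$. It does require $\mu^2=O(\min\{K,\sqrt{KJ}\})$. Assumption 2.3 requires the signal to be spread across clusters.

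**Theorem 4.1.** *Let Assumptions 1 and 2 hold and fix $L$. The eigenvalues of $\Sigma$ are bounded away from zero and infinity, and*
$$\Sigma^{-1/2}F^\top e\rightsquigarrow\mathcal N(0,I_{2L+1}),\qquad \hat\Sigma-\Sigma=o_P(1),\qquad \hat d-d=O_P(1).$$
*Consequently, with $\mathcal I_L=d^\top\Sigma^{-1}d$,*
$$\hat{\mathcal I}_L/\mathcal I_L\xrightarrow{p}1,\qquad T_L(\beta)\rightsquigarrow\mathcal N(0,1),\qquad \mathbb P(\hat{\mathcal I}_L\ge\hat{\mathcal I}_0)\to1 .$$

### 4.2 Asymptotic Efficiency

To compute $\mathcal I_L$, we impose the exclusion restriction on all outcomes and standardize the errors.

**Assumption 3.** $\Pi=\mu z+Z\pi$ and $\Gamma=\Pi b^\top$ for some $\pi\in\mathbb R^K$ and $b\in\mathbb R^J$. Moreover, $\|\bar P\|_{op}\to0$ and $\max_g\|\operatorname{Var}(\xi_g)-I\|_{op}\to0$.

For $A,B\ge0$, define
$$\psi_1(x)=\frac{A^2x}{K+Ax},\qquad\psi_2(x)=\frac{B^2x}{J+Bx},\qquad \Phi(x)=\mu^2+\psi_1\big(1+\psi_2(x)\big).$$
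The map $\Phi$ is positive, nondecreasing, concave and bounded on $[0,\infty)$. It therefore has a unique fixed point $\mathcal I^*$. Write $\Phi^L$ for its $L$-th iterate, and put
$$\mathcal I_c=\Phi(0)=\mu^2+\frac{A^2}{K+A}.$$
This is the information in $f_0$ and $f_1$. It is also the value that the DMWZ noncentrality formula takes in this model.

**Theorem 4.2.** *Let Assumptions 1–3 hold, with $A=\|\pi\|^2$ and $B=\|b\|^2$. For each fixed $L$,*
$$\mathcal I_L=(1+o(1))\,\Phi^L(\mu^2),\qquad\text{and}\qquad 0\le1-\frac{\Phi^L(\mu^2)}{\mathcal I^*}\le\Big(1-\frac{\mathcal I_c}{\mathcal I^*}\Big)^L .$$

We next compare our test with all other tests in the Gaussian model
$$(Y,X,H)=(\mu z+Z\pi)\,(\beta,1,b^\top)+\text{a matrix of independent }\mathcal N(0,1)\text{ variables}, \tag{4.1}$$
with singleton clusters and null hypothesis $\beta=0$. A homoskedastic Gaussian model with known reduced-form covariance and exclusion restrictions for all outcomes takes this form near the null. To see this, orthonormalize the errors of $(Y-\beta_0X,X,H)$ in that order and reparametrize.

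In this model, Assumption 2.2 reads
$$(\mu^2+A)(1+B)\le C\sqrt{KJ},\qquad \mu^2+A\le CK,\qquad\mu^2B\le CJ. \tag{4.2}$$
Let $\nu=\min(K,J)$. Given sequences $A$ and $B$, let $\Theta_n$ be the set of $(\pi,b)$ with
$$\big|\|\pi\|^2-A\big|\le\nu^{-1/4}A\qquad\text{and}\qquad\big|\|b\|^2-B\big|\le\nu^{-1/4}B .$$

**Theorem 4.3.** *Consider model (4.1). Suppose that $K,J,\mu\to\infty$, that (4.2) holds, and that $\mathcal I^*\le C\mathcal I_c$. Fix $\delta>0$ and put $\beta_n=\delta/\sqrt{\mathcal I^*}$.*

1. *Every sequence of tests with $\limsup_n\sup_{\Theta_n}\mathbb E_{0,\pi,b}\,\phi_n\le\alpha$ satisfies*
$$\limsup_n\ \inf_{\Theta_n}\ \tfrac12\big(\mathbb E_{\beta_n,\pi,b}\,\phi_n+\mathbb E_{-\beta_n,\pi,b}\,\phi_n\big)\le\mathbb P\big(\chi_1^2(\delta^2)\ge\mathbb C_\alpha\big).$$

2. *Along every sequence in $\Theta_n$ that satisfies Assumptions 1–3, $\phi_{n,L}$ has asymptotic size $\alpha$. Its power at $\pm\beta_n$ tends to the bound in part 1 as $n\to\infty$ and then $L\to\infty$. If $\max_i(z_i^2+P_{ii})=o((KJ)^{-1/2})$, both statements hold uniformly over $\Theta_n$.*

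**Remark 4.2.** The competing tests may know $\mu$, $A$ and $B$, and they need not be invariant or unbiased. Our test uses none of these numbers. The bound is a worst case over the directions of $\pi$ and $b$, so further structure, such as sparsity, could allow more power.

### 4.3 Quantifying the Efficiency Improvement

**Theorem 4.4.** *Suppose that $K,J,\mu\to\infty$ and*
$$\frac{A^2}K\to0,\qquad\frac{\mu^2}A\to0,\qquad\frac{\mu^2B}J\to0,\qquad\frac{A^2B^2}{KJ}\to\lambda\in(0,\infty). \tag{4.3}$$
*Then (4.2) holds, $\mathcal I_c/\mu^2\to1$, and $\Phi^L(\mu^2)/\mu^2\to1+\lambda+\dots+\lambda^L$ for each $L$. If $\lambda<1$, the following also hold.*

1. *$\mathcal I^*/\mu^2\to1/(1-\lambda)$, so Theorem 4.3 applies.*

2. *In model (4.1), draw $\pi$ and $b$ independently and uniformly from the spheres of radii $\sqrt A$ and $\sqrt B$. Let $\mathbb M_\beta$ be the resulting law of $Z^\top(Y,X,H)$. For any fixed $\beta$ and $\beta'$, $\mathbb M_\beta$ is contiguous to the law under $\pi=0$, and the total variation distance between $\mathbb M_\beta$ and $\mathbb M_{\beta'}$ tends to zero.*

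An example of (4.3) is $J=K$, $A=K^{1/3}$, $B=\sqrt\lambda\,K^{2/3}$ and $\mu^2=K^{1/6}$.

**Remark 4.3.** For $\lambda<1$, all three ingredients are needed:

| Data used | Maximin information |
|---|---|
| Many instruments and all outcomes | none |
| Strong instrument and all outcomes | $\mu^2$ |
| All instruments, no auxiliary outcomes | $(1+o(1))\,\mu^2$ |
| All instruments and all outcomes | $(1+o(1))\,\mu^2/(1-\lambda)$ |

The first row is part 2 of the theorem. The second holds because $z^\top Y\sim\mathcal N(\mu\beta,1)$ is independent of $z^\top(X,H)$, whose law does not involve $\beta$. The third is Theorem 4.3 with $B=0$.

For $\lambda\ge1$, the gain grows without bound in $L$. We do not determine the optimal rate in that case.

## 5 Practical Implementation

The sums over distinct clusters can be computed by the color coding of Alon, Yuster and Zwick (1995).

1. To compute $f_k$, give each cluster an independent uniform color in $\{0,\dots,k\}$.
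2. Evaluate (3.1) using only clusters of color $s$ at position $s$, and multiply by $(k+1)^{k+1}$. This takes only matrix-vector products.
3. Average over independent colorings, and use the same colorings for $f_k^{(-h)}$.
4. Form $\hat\Sigma$, $\hat\beta_L$ and the interval as in Section 3.3.

Theorem 4.1 continues to hold if the number of colorings diverges at any rate. Indeed, one coloring is unbiased for the exact sum. By Lemmas A.3 and A.4, it gives versions of $F^\top e$, $\hat d-d$, $(a_{k,g})$ and $(a_{k,gh})$ that are bounded in $L^2$. The averaging error therefore vanishes in $L^2$.

Controls can be removed exactly by projecting them out within each cluster and using orthonormal coordinates on the remaining space. Small clusters can be merged first. This costs up to one observation per control in each cluster, and the assumptions then apply to the transformed data. Our proofs do not cover pooled partialling out.

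## 6 Conclusion

Instruments too weak to identify anything on their own can still sharpen inference from a strong instrument, provided that many outcomes respond to the treatment. Under our conditions, the gain is available through an ordinary Wald interval and is maximin optimal in the Gaussian model. Efficiency under heteroskedasticity, the optimal rate when the gain is unbounded, and finite-sample performance remain open.

# Appendix

## A Technical Lemmas

**Kernels.** Let $\mathcal X=\mathbb R^{n\times(J+2)}$ and $\xi=(e,V,U)\in\mathcal X$. A *kernel* is a tensor $\kappa\in\mathcal H\otimes\mathcal X^{\otimes q}$, where $q\ge1$ is fixed and $\mathcal H$ is a Euclidean space of any dimension. The copies of $\mathcal X$ are its *slots*. Each slot has a column index and a row index, and the row index belongs to a cluster.

Write $\kappa[x_1,\dots,x_q]\in\mathcal H$ for the contraction, and $\kappa[x]$ when all arguments equal $x$. Let $\kappa^\circ$ be $\kappa$ with every entry that has two slots in the same cluster set to zero.

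Assign each cluster an independent, uniformly chosen slot $\chi(g)$, called its color. Let $\Lambda_s$ be the diagonal matrix with entry $q$ on rows of color $s$ and zero elsewhere. Then
$$\kappa^\circ[x_1,\dots,x_q]=\mathbb E_\chi\,\kappa[\Lambda_1x_1,\dots,\Lambda_qx_q]. \tag{A.1}$$

A *noise array with constant $c$* is a mean-zero random $\zeta\in\mathcal X$ such that $\|\langle t,\zeta_{[g]}\rangle\|_{L^4}\le c\|t\|$ for all $t$ and $g$. Noise arrays that appear together are jointly independent across clusters.

A sequence of kernels with $\kappa=\kappa^\circ$ and $\|\kappa\|=O(1)$ is *diffuse* if the following two conditions hold.

- **(D1)** The sum of squares of the entries with slot $s$ in cluster $g$ tends to zero, uniformly in $s$ and $g$.
- **(D2)** For every nonempty proper subset of the slots, arrange $\kappa$ as a matrix whose columns are indexed by that subset and whose rows are indexed by everything else. Its operator norm tends to zero.

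It is *strongly diffuse* if (D2) also holds for the set of all slots.

**Paths.** Let $E_H$ be the projection of $\mathbb R^{J+2}$ onto its last $J$ coordinates, whose range we identify with $\mathbb R^J$. Let $\iota$ be the second unit vector.

Let $w\in\mathbb R^n$ if $p$ is even. Let $w\in\mathbb R^{J+2}$, with first coordinate zero, if $p$ is odd. The real-valued *path kernel* $\kappa_p(w)$ has slots $0,\dots,p$ and is the tensor product of:

- the first unit vector, on the column index of slot $0$;
- an *edge* $Q/\sqrt K$ on the row indices of slots $s-1$ and $s$, for each odd $s\le p$;
- an *edge* $E_H/\sqrt J$ on the column indices of slots $s-1$ and $s$, for each even $s$ with $2\le s\le p$;
- the vector $w$, on the remaining index of slot $p$.

Since $\|Q\|_{op}\le1$ and $K/C\le\|Q\|^2\le K$, each edge has Frobenius norm at most one and operator norm at most $\nu^{-1/2}$. Put $N_p(w)=\kappa_p(w)^\circ[\xi]$.

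Let $w_{k,k}=z$ for even $k$ and $w_{k,k}=\iota$ for odd $k$. Then
$$r^\top f_k=\kappa_k(w_{k,k})^\circ\big[(r,0,0),M+\xi,\dots,M+\xi\big]. \tag{A.2}$$
For $p=k,\dots,1$, define
$$w_{k,p-1}=QMw_{k,p}/\sqrt K\quad(p\text{ odd}),\qquad w_{k,p-1}=E_HM^\top w_{k,p}/\sqrt J\quad(p\text{ even}).$$
Then $d_k=\Pi^\top w_{k,0}$. Define $w^\chi_{k,p}$ by the same recursion with $\Lambda_pM$ in place of $M$.

Finally, *tagging* one or two slots means taking $\mathcal H=\mathbb R^G$ or $\mathbb R^{G\times G}$ and placing each entry of a real-valued kernel at the coordinate given by the clusters of those slots.

Lemmas A.1–A.5 maintain Assumptions 1 and 2.

**Lemma A.1.** *Let $\zeta_s$ be noise arrays with constants $c_s$. For every coloring,*
$$\|\kappa[\Lambda_1\zeta_1,\dots,\Lambda_q\zeta_q]\|_{L^4}\le C\|\kappa\|\prod_sc_s .$$
*The same bound holds for $\kappa^\circ[\zeta_1,\dots,\zeta_q]$.*

**Lemma A.2.**

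1. *A finite vector of real-valued forms $\kappa[\xi]$ with diffuse kernels and a convergent covariance matrix is asymptotically normal.*
2. *If $\kappa$ and $\kappa'$ are strongly diffuse, then $\langle\kappa[\xi],\kappa'[\xi]\rangle$ differs from its mean by $o_P(1)$.*

**Lemma A.3.** *Let $\varrho=\min\{1,(K/J)^{1/4}\}$.*

1. *For odd $p<k$, $\|w_{k,p}\|\le C\varrho$ and $\mathbb E_\chi\|w^\chi_{k,p}-w_{k,p}\|^2\le C/J$.*
2. *For even $p\le k$, $\|w_{k,p}\|\le C$, $\max_g\|w_{k,p,[g]}\|\to0$ and $\mathbb E_\chi\|w^\chi_{k,p}-w_{k,p}\|^2\to0$.*
3. *$\mathbb E_\chi(\Pi^\top\Lambda_0w^\chi_{k,0}-d_k)^2\le C$.*

**Lemma A.4.** *Fill each slot of $\kappa_k(w_{k,k})^\circ$ with either a noise array with constant $c_s$ or a mean. The mean is $(\Pi,0,0)$ in slot $0$ and $M$ in the other slots. If at least one slot holds noise, the $L^2$ norm of the result is at most $C\prod c_s$. If the noise slots are not consecutive, it is at most $C\nu^{-1/2}\prod c_s$. Both bounds also hold for a single random coloring in (A.1).*

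**Lemma A.5.** *Let $w$ and $w'$ be bounded. If $p$ is even, suppose also that their cluster blocks tend to zero uniformly.*

1. *The kernel $\kappa_p(w)^\circ$ is diffuse, and its tagged versions are strongly diffuse.*
2. *$\operatorname{Var}N_p(w)\ge\|w\|^2/C+o(1)$. Under Assumption 3, $\operatorname{Cov}(N_p(w),N_p(w'))=w^\top w'+o(1)$.*

**The Bayesian experiment.** Let $\pi\sim\mathcal N(0,\frac AKI_K)$ and $b\sim\mathcal N(0,\frac BJI_J)$ be independent. For $s,t>0$, let $\mathcal D(s,t)$ consist of $\sqrt s\,b$, $\sqrt t\,\pi$ and $\pi b^\top$, each observed with independent standard Gaussian noise. Define
$$R_1(s,t)=\mathbb E\|\mathbb E[\pi\mid\mathcal D(s,t)]\|^2,\qquad R_2(s,t)=\mathbb E\|\mathbb E[b\mid\mathcal D(s,t)]\|^2 .$$
Both are nondecreasing in $s$ and $t$. From now on, $\gamma$ denotes an independent $\mathcal N(0,1)$ variable.

**Lemma A.6.** *Put $\tilde R_2=\mathbb E[\gamma^2R_2(s+\gamma^2A/K,\,t)]$ and $\tilde R_1=\mathbb E[\gamma^2R_1(s,\,t+\gamma^2B/J)]$. For all $K$ and $J$,*
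$$R_1\le\psi_1(t+R_2)\,\frac{t+\tilde R_2}{t+R_2},\qquad R_2\le\psi_2(s+R_1)\,\frac{s+\tilde R_1}{s+R_1},$$
*where $R_1$ and $R_2$ are evaluated at $(s,t)$.*

**Lemma A.7.** *If $K,J\to\infty$, $\mu\ge1$, $\mathcal I^*\le C\mathcal I_c$ and $t_0\to1$, then*
$$\mu^2+R_1(\mu^2,t_0)\le(1+o(1))\,\mathcal I^* .$$

## B Proofs of Technical Lemmas

### B.1 Proof of Lemma A.1

For a real linear form, independence and zero means give
$$\mathbb E\langle t,\zeta\rangle^4\le3\Big(\sum_g\|\langle t_{[g]},\zeta_{[g]}\rangle\|_{L^4}^2\Big)^2\le3c^4\|t\|^4 .$$
Minkowski's inequality, applied to the sum of squared coordinates, extends this to $\mathcal H$-valued linear forms.

For a fixed coloring, the arrays $\Lambda_s\zeta_s$ use disjoint clusters and are independent. Integrate them out one at a time, treating each freed slot as part of $\mathcal H$. This gives the first bound, and (A.1) gives the second. ∎

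### B.2 Proof of Lemma A.2

*Gaussian errors.* Write $\xi=\Omega^{1/2}\xi_0$ with $\xi_0$ standard Gaussian. The matrix $\Omega$ is block diagonal and bounded. Applying $\Omega^{1/2}$ to each slot and symmetrizing therefore preserves diffuseness and strong diffuseness. Since the kernels vanish on diagonals, the forms are multiple Wiener–Itô integrals.

A vector of such integrals with convergent covariance is asymptotically normal if every self-contraction of each kernel over $j$ slots, $1\le j<q$, tends to zero (Nualart and Peccati, 2005; Peccati and Tudor, 2005). Each such contraction is $T^\top T$ for a matrix $T$ in (D2). Its norm is at most $\|T\|_{op}\|\kappa\|\to0$. This proves part 1.

For part 2, the product formula writes the centered inner product as a finite sum of multiple integrals. Their kernels contract $\kappa$ with $\kappa'$ over $\mathcal H$ and over some slots, leaving at least one slot free. By strong diffuseness and the same matrix inequality, each has norm $o(1)$.

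*General errors.* We use Lindeberg replacement, as in Mossel, O'Donnell and Oleszkiewicz (2010). Let $W$ be a finite sum or vector of the forms, and let $\Psi$ have a bounded third derivative. Replace the $\xi_g$ one at a time by Gaussian vectors with the same covariances.

Write $W=W_{-g}+\Delta_g$, where $W_{-g}$ does not involve cluster $g$ and $\Delta_g$ is linear in $\xi_g$. In a Taylor expansion around $W_{-g}$, the terms of order at most two have unchanged expectations. Let $\eta_g$ be the sum of squares of the kernel entries that involve cluster $g$. By Lemma A.1 and (D1), the total change in $\mathbb E\Psi(W)$ is at most
$$C\sum_g\eta_g^{3/2}\le C\max_g\eta_g^{1/2}\to0 .$$
This transfers part 1.

For part 2, take $W=\kappa[\xi]\pm\kappa'[\xi]$. The replacement does not change $\mathbb E\|W\|^2$. Let $\Psi(W)$ be a smooth, compactly supported function of $\|W\|^2-\mathbb E\|W\|^2$. Its third derivative is bounded uniformly in the dimension. Hence $\|W\|^2-\mathbb E\|W\|^2=o_P(1)$, and polarization completes the proof. ∎

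### B.3 Proof of Lemma A.3

Write $\Lambda_s=I+\tilde\Lambda_s$. The weights in $\tilde\Lambda_s$ are bounded, have mean zero and are independent across clusters. For $M_1,M_2\in\{\Pi,\Gamma\}$, the identity $Q_{[g,g]}=0$ and Assumption 2.3 give
$$\begin{aligned}\mathbb E_\chi\|M_1^\top(\Lambda_sQ\Lambda_{s'}-Q)M_2\|^2\le{}&C\sum_g\|M_{1,[g]}^\top(QM_2)_{[g]}\|^2+C\sum_h\|(QM_1)_{[h]}^\top M_{2,[h]}\|^2\\&+C\sum_{g\ne h}\|M_{1,[g]}^\top Q_{[g,h]}M_{2,[h]}\|^2\ \le\ C\|M_2\|^2 .\end{aligned}\tag{B.1}$$

*Part 1.* Put
$$S=\frac{\Gamma^\top Q\Gamma}{\sqrt{KJ}},\qquad v_z=\frac{\Gamma^\top z}{\sqrt J},\qquad v_X=\frac{\Gamma^\top Q\Pi}{\sqrt{KJ}} .$$
For odd $p<k$, $w_{k,p}=S^jv$ for some $j\ge0$ and $v\in\{v_z,v_X\}$. The vector $w^\chi_{k,p}$ is the corresponding product of colored factors.

Assumption 2.2 gives $\|S\|,\|S^\chi\|\le C$ and $\|v_z\|,\|v_X\|,\|v_X^\chi\|\le C\varrho$ for every coloring. By (B.1),
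$$\mathbb E_\chi\|S^\chi-S\|^2\le C/\sqrt{KJ},\qquad\mathbb E_\chi\|v_X^\chi-v_X\|^2\le C/J .$$
Also, $\mathbb E_\chi\|v_z^\chi-v_z\|^2\le CJ^{-1}\sum_g\|\Gamma_{[g]}^\top z_{[g]}\|^2\le C/J$.

Telescope the difference of the products, keeping colored factors on the left and uncolored factors on the right. Each term has mean square at most $C\varrho^2/\sqrt{KJ}+C/J\le C/J$.

*Part 2.* The case $p=k$ is immediate. Otherwise $w_{k,p}=QMw/\sqrt K$, where $w=w_{k,p+1}$. Its norm is at most $\|\Pi\|/\sqrt K\le C$ if $w=\iota$, and at most $C\varrho\|\Gamma\|/\sqrt K\le C$ otherwise. Its blocks are $O(K^{-1/2})$ by Assumption 2.3. Finally,
$$w^\chi_{k,p}-w_{k,p}=Q\tilde\Lambda_{p+1}Mw/\sqrt K+Q\Lambda_{p+1}M(w^\chi-w)/\sqrt K .$$
The two terms have mean squares at most $C\max_g\|M_{[g]}\|^2\|Q\|^2/K$ and $C\|M\|^2/(KJ)$. Both tend to zero.

*Part 3.* For $k=0$, the mean square is zero. For $k=1$, it is at most $C\|\Pi\|^2/K$ by (B.1). For $k\ge2$,
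$$\Pi^\top\Lambda_0w^\chi_{k,0}=\sqrt J\,(v_X^\chi)^\top w^\chi_{k,1}\qquad\text{and}\qquad d_k=\sqrt J\,v_X^\top w_{k,1},$$
so the bounds in part 1 apply. ∎

### B.4 Proof of Lemma A.4

Fix a coloring and contract the mean slots. The remaining kernel is a tensor product of four kinds of factors.

- An edge between adjacent noise slots has norm at most one.
- The factor after the last noise slot $p$ is $w^\chi_{k,p}$. It has bounded mean square by Lemma A.3.
- The factor before the first noise slot is a unit vector or a colored version of $Q\Pi/\sqrt K$, $S^jv_X$ or $Q\Gamma S^jv_X/\sqrt K$. By Section B.3, it is bounded for every coloring.
- A run of $j\ge1$ mean slots between two noise slots gives a matrix. Before normalization, it is a product of $j$ colored copies of $\Gamma$ or $\Gamma^\top$ with matrices of operator norm at most one. Its norm is thus at most $C(KJ)^{j/4}$. The $j+1$ alternating normalizers have product at least $(KJ)^{j/4}\nu^{1/2}$, so the factor has norm at most $C\nu^{-1/2}$.

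Apply Lemma A.1 given the coloring, and then average over colorings. ∎

### B.5 Proof of Lemma A.5

*Part 1.* Every row index is carried by an edge $Q/\sqrt K$ or by $w$. The squared mass of that factor on cluster $g$ is at most $\operatorname{tr}(P_{[g,g]})/K$ or $\|w_{[g]}\|^2$. These tend to zero uniformly, which gives (D1).

Two row indices carried by the same edge never lie in the same cluster. Two carried by different factors do so on entries of total squared mass $o(1)$. Hence
$$\|\kappa_p(w)-\kappa_p(w)^\circ\|\to0. \tag{B.2}$$

Any nontrivial division of the slots cuts at least one edge. The operator norm of the corresponding arrangement of $\kappa_p(w)$ is the product of the operator norms of the cut edges and the norms of the other factors. It is therefore $O(\nu^{-1/2})$. With (B.2), this gives (D2).

Tagging does not increase these operator norms. Tagging a slot that indexes rows only relabels the rows. Tagging a slot that indexes columns replaces $T^\top T$ by a block diagonal part of it. When all slots index columns, the rows have disjoint supports, and their norms tend to zero uniformly by (D1). Thus the tagged kernels are strongly diffuse.

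*Part 2.* Let $\Omega=\operatorname{Var}(\xi)$, and let $\operatorname{sym}$ denote symmetrization over slots. Then
$$\operatorname{Cov}(N_p(w),N_p(w'))=(p+1)!\,\big\langle\Omega^{\otimes(p+1)}\operatorname{sym}\kappa_p(w)^\circ,\ \operatorname{sym}\kappa_p(w')^\circ\big\rangle .$$
Assumption 1 gives $\Omega\succeq I/C$. Assumption 3 gives $\|\Omega-I\|_{op}\to0$ and $\|Q\|^2/K\to1$. It therefore suffices to show that, for $\Omega=I$, the covariance is
$$(\|Q\|^2/K)^{\lceil p/2\rceil}\,w^\top w'+o(1).$$

By (B.2), the covariance is $\sum_\sigma\langle\kappa_p(w),\sigma\kappa_p(w')\rangle+o(1)$, where $\sigma$ runs over permutations of the slots. Only slot $0$ uses the first column, so a nonzero term has $\sigma(0)=0$.

Each term is a product of traces $\operatorname{tr}(T^{2j})$ and one factor $w^\top T^{j'}w'$, where each $T$ is one of the two edge matrices. These factors are at most $\nu^{1-j}$ and $C\nu^{-j'/2}$ in absolute value. The term is therefore $o(1)$ unless every $j=1$ and $j'=0$. In that case $\sigma$ maps edges to edges and fixes slot $0$, so it is the identity. The identity gives the stated expression. ∎

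### B.6 Proof of Lemma A.6

By symmetry, it suffices to prove the first inequality, and we may assume $A>0$. Write $\mathsf I$ for mutual information. We use the identity of Guo, Shamai and Verdú (2005): for a square-integrable vector $\theta$ observed as $\sqrt r\,\theta$ plus standard Gaussian noise, the derivative of the mutual information in $r$ is half the minimum mean squared error.

Put $\sigma^2=A/K$, $\mathcal D=\mathcal D(s,t)$ and $\bar b=(\sqrt t,b^\top)^\top$. Add one more instrument, with independent coefficient $\pi_0\sim\mathcal N(0,\sigma^2)$ and data $y=\pi_0\bar b+\text{noise}$.

The $K+1$ coefficients are exchangeable, and additional data cannot increase the minimum mean squared error. Thus that error for $\pi_0$, given $(\mathcal D,y)$, is at most $\sigma^2(1-R_1/A)$. Since Gaussian laws maximize entropy for a given variance,
$$2\,\mathsf I(\pi_0;y\mid\mathcal D)\ge-\log(1-R_1/A). \tag{B.3}$$

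For an upper bound, use the chain rule
$$\mathsf I(\pi_0;y\mid\mathcal D)=\mathsf I(\pi_0,b;y\mid\mathcal D)-\mathsf I(b;y\mid\mathcal D,\pi_0).$$
Let $m$ and $\Xi$ be the mean and covariance of $\bar b$ given $\mathcal D$. Then $\mathbb E\|m\|^2=t+R_2$ and $\mathbb E\operatorname{tr}\Xi=B-R_2$. Maximum entropy, concavity of $\log\det$ and Jensen's inequality give
$$\begin{aligned}2\,\mathsf I(\pi_0,b;y\mid\mathcal D)&\le\mathbb E\log\det(I+\sigma^2mm^\top+\sigma^2\Xi)\\&\le\mathbb E\big[\log(1+\sigma^2\|m\|^2)+\sigma^2\operatorname{tr}\Xi\big]\\&\le\log\big(1+\sigma^2(t+R_2)\big)+\sigma^2(B-R_2).\end{aligned}$$
Given $\pi_0$, observing $y$ raises $s$ by $\pi_0^2$. Therefore
$$2\,\mathsf I(b;y\mid\mathcal D,\pi_0)=\mathbb E\int_0^{\pi_0^2}\big(B-R_2(s+r,t)\big)\,dr\ge\sigma^2(B-\tilde R_2).$$
Combining these bounds with (B.3) yields
$$1-\frac{R_1}A\ge\frac{e^{-\sigma^2(\tilde R_2-R_2)}}{1+\sigma^2(t+R_2)}\ge\frac{1-\sigma^2(\tilde R_2-R_2)}{1+\sigma^2(t+R_2)} .$$
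Rearranging gives the claim. ∎

### B.7 Proof of Lemma A.7

We perturb the side information slightly, a device used by Korada and Macris (2010) and Miolane (2017). The aim is to find a point at which both ratios in Lemma A.6 are close to one.

*Step 1: Crude bounds.* Let $x^*=\mathcal I^*$ and $y^*=1+\psi_2(x^*)$. Since $x^*\ge1+\psi_1(1)$ and $y^*\ge1+\psi_2(1)$,
$$A\le2\sqrt K\,x^*,\qquad B\le2\sqrt J\,y^*. \tag{B.4}$$
Revealing $\pi$ and using Jensen's inequality gives $R_2(s,t)\le\psi_2(s+A)\le B$. Also, $\psi_j(rx)\le\max(1,r)\psi_j(x)$. These facts, (B.4) and symmetry imply
$$R_2(s,t)\le y^*(3\sqrt\nu+s/x^*),\qquad R_1(s,t)\le x^*(3\sqrt\nu+t/y^*). \tag{B.5}$$

*Step 2: Choice of the perturbation.* Let $\eta=\nu^{-1/4}$ and $N=\lceil\nu^{1/8}\rceil$. For $1\le i\le N+1$, set
$$s_i=\mu^2+i\eta x^*,\quad t_i=t_0+i\eta y^*,\quad x_i=s_i+R_1(s_i,t_i),\quad y_i=t_i+R_2(s_i,t_i).$$
Uniformly in $i$, $s_i=\mu^2+o(x^*)$ and $t_i=1+o(y^*)$.

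The sequences $x_i/x^*$ and $y_i/y^*$ are nondecreasing. By (B.5), they lie in $[\eta,C\sqrt\nu]$. Hence there is an $i\le N$ with
$$\frac{x_{i+1}y_{i+1}}{x_iy_i}\le(C\nu^{3/2})^{1/N}\to1 .$$
Fix this $i$.

When $\gamma^2\le\nu^{1/4}/2$, (B.4) gives $\gamma^2A/K\le\eta x^*$. By (B.5), the remaining values of $\gamma$ contribute at most
$$Cy^*\,\mathbb E\big[\gamma^2(\sqrt\nu+\gamma^2)\mathbf 1\{\gamma^2>\nu^{1/4}/2\}\big]=o(\eta y^*)$$
to $\tilde R_2$ at $(s_i,t_i)$. Thus $t_i+\tilde R_2\le y_{i+1}+o(\eta y^*)=(1+o(1))y_i$. In the same way, $s_i+\tilde R_1\le(1+o(1))x_i$. Lemma A.6 now gives
$$x_i\le s_i+(1+o(1))\psi_1(y_i),\qquad y_i\le t_i+(1+o(1))\psi_2(x_i). \tag{B.6}$$

*Step 3: Comparison with the fixed point.* By monotonicity, $\mu^2+R_1(\mu^2,t_0)\le x_i$. It suffices to treat the case $x_i=rx^*$ with $r\ge1$.

In that case $1+\psi_2(x_i)\ge y^*$ and $\Phi(x_i)\ge x^*$. So (B.6) gives $y_i\le(1+o(1))(1+\psi_2(x_i))$, and then $x_i\le(1+o(1))\Phi(x_i)$. By concavity,
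$$\Phi(rx^*)\le rx^*-(r-1)\mathcal I_c .$$
It follows that $(r-1)\mathcal I_c\le o(1)\,rx^*$. Since $x^*\le C\mathcal I_c$, we conclude that $r\to1$. ∎

## C Proofs of Main Results

### C.1 Proof of Theorem 4.1

*Step 1: Expansion.* Take $r=e$ in (A.2) and expand each $M+\xi$. By Lemma A.4, a term is $o(1)$ in $L^2$ unless its noise slots are $\{0,\dots,p\}$ for some $p$. By (A.1), such a term equals
$$\mathbb E_\chi\,\kappa_p(w^\chi_{k,p})[\Lambda_0\xi,\dots,\Lambda_p\xi].$$
Lemmas A.1 and A.3 allow us to replace $w^\chi_{k,p}$ by $w_{k,p}$. Averaging over colorings then gives
$$e^\top f_k=\sum_{p=0}^kN_p(w_{k,p})+o_{L^2}(1). \tag{C.1}$$

Now take $r=X=\Pi+V$. The term with no noise is $d_k+O(1)$ by Lemma A.3. Every other term is bounded in $L^2$ by Lemma A.4. Thus $\hat d-d=O_P(1)$.

*Step 2: Normality.* By (C.1) and Lemma A.1, $\Sigma$ is bounded.

Forms of different orders in $\xi$ are uncorrelated. The component of $e^\top f_k$ of order $k+1$ is exactly $N_k(w_{k,k})$, and $e^\top f_l$ has no such component for $l<k$. The residual variance of $e^\top f_k$ after projection on its predecessors is therefore at least $\operatorname{Var}N_k(w_{k,k})$. By Lemma A.5, this is bounded away from zero. Hence so are $\det\Sigma$ and the smallest eigenvalue of $\Sigma$.

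Asymptotic normality follows from (C.1) and Lemmas A.2 and A.5, applied along subsequences on which all covariances converge.

*Step 3: Variance estimation.* We first show that $\mathbb E\hat\Sigma(e)=\Sigma$. Take $r=e$ and $g\ne h$.

The variable $a_{k,g}-a_{k,gh}$ does not involve cluster $h$, while $a_{l,h}$ has mean zero given all clusters other than $h$. Likewise, $a_{l,h}-a_{l,hg}$ does not involve cluster $g$, while $a_{k,gh}$ has mean zero given all clusters other than $g$. Therefore
$$\mathbb E\,a_{k,g}a_{l,h}=\mathbb E\,a_{k,gh}a_{l,h}=\mathbb E\,a_{k,gh}a_{l,hg},$$
which proves unbiasedness.

The array $(a_{k,g}(r))_g$ is the form (A.2) with slot $0$ tagged. The array $(a_{k,gh}(r))_{g,h}$ is the sum over $s=1,\dots,k$ of that form with slots $0$ and $s$ tagged.

The mean squared norm of a tagged form equals the mean square of the untagged form in which each tagged argument is multiplied by its own independent cluster-level random signs. A signed noise array is a noise array with the same constant. A signed mean is a noise array with constant $\max_g\|M_{[g]}\|\to0$.

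Lemma A.4 thus shows that both arrays are bounded in $L^2$ for $r=e$ and $r=X$. It also shows that terms with a mean in a tagged slot are negligible. For $r=e$, the argument of Step 1 reduces the remaining terms, up to $o_{L^2}(1)$, to finitely many tagged versions of $N_p(w_{k,p})$.

Each entry of $\hat\Sigma(e)$ is a sum of two inner products of such arrays. Lemmas A.2 and A.5 give $\hat\Sigma(e)-\Sigma=o_P(1)$. Finally, the arrays are linear in $r$, and
$$Y-X\hat\beta_0=e-(\hat\beta_0-\beta)X,\qquad\hat\beta_0-\beta=O_P(1/\mu).$$
Hence $\hat\Sigma-\Sigma=o_P(1)$.

*Step 4: Conclusion.* Since $\|d\|\ge d_0=\mu\to\infty$, we have $\hat d=d+o_P(\|d\|)$. It follows that $\hat{\mathcal I}_L/\mathcal I_L\xrightarrow p1$ and
$$T_L(\beta)=\mathcal I_L^{-1/2}d^\top\Sigma^{-1}F^\top e+o_P(1)\rightsquigarrow\mathcal N(0,1).$$
With probability approaching one, $\hat\Sigma$ is positive definite. On that event,
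$$\hat{\mathcal I}_L=\max_{c\neq0}\frac{(c^\top\hat d)^2}{c^\top\hat\Sigma c}\ge\frac{\hat d_0^2}{\hat\Sigma_{00}}=\hat{\mathcal I}_0 .\qquad∎$$

### C.2 Proof of Theorem 4.2

For $c\in\mathbb R^{2L+1}$, put $\bar w_p=\sum_{k\ge p}c_kw_{k,p}$. By (C.1) and Lemma A.5,
$$c^\top\Sigma c=\sum_{p=0}^{2L}\|\bar w_p\|^2+o(\|c\|^2).$$

We may replace $Q$ by $P$ in the $w_{k,p}$ and in $d$. Since $\|\bar P\|_{op}\to0$, the replacement changes $S$ by $o(1)$ and $v_X$ by $o(\varrho)$. It therefore changes every $w_{k,p}$ by $o(1)$. For $d$, note that
$$d_{2\ell}=\mu\theta^\ell,\qquad d_{2\ell+1}=\theta^\ell\,\frac{\Pi^\top Q\Pi}{\sqrt K},\qquad\theta=\frac{B\,\Pi^\top Q\Pi}{\sqrt{KJ}},$$
and that $\Pi^\top Q\Pi=A+o(\mu^2+A)$. By (4.2), $d$ changes by $o(\mu+A/\sqrt K)=o(\|d\|)$. The eigenvalues of $\Sigma$ are bounded above and below, so these changes multiply $\mathcal I_L$ by $1+o(1)$.

After the replacement, define $m_p=\Pi^\top\bar w_p$ for even $p$. For odd $p$, define $m_p$ by $M\bar w_p=m_p\Pi$. Set $m_{2L+1}=0$. Then $c^\top d=m_0$, and the recursion for $w_{k,p}$ gives
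$$\begin{array}{lll}p\text{ even:}&\|\bar w_p\|^2=c_p^2+\frac AKm_{p+1}^2,&m_p=\mu c_p+\frac A{\sqrt K}m_{p+1};\\[4pt] p\text{ odd:}&\|\bar w_p\|^2=c_p^2+\frac BJm_{p+1}^2,&m_p=c_p+\frac B{\sqrt J}m_{p+1}.\end{array}$$

Let $x_p$ be the maximum of $m_p^2/\sum_{j\ge p}\|\bar w_j\|^2$ over $c_p,\dots,c_{2L}$. Then $x_{2L}=\mu^2$. For a given $m_{p+1}$, the least value of $\sum_{j>p}\|\bar w_j\|^2$ is $m_{p+1}^2/x_{p+1}$. For even $p<2L$, the Cauchy–Schwarz inequality therefore gives
$$x_p=\mu^2+\frac{A^2/K}{A/K+1/x_{p+1}}=\mu^2+\psi_1(x_{p+1}).$$
For odd $p$, it gives $x_p=1+\psi_2(x_{p+1})$. Thus $x_0=\Phi^L(\mu^2)$, which proves the first claim.

For $0\le x\le\mathcal I^*$, monotonicity and concavity give
$$0\le\mathcal I^*-\Phi(x)\le(1-\mathcal I_c/\mathcal I^*)(\mathcal I^*-x).$$
Iterating from $x=\mu^2$ proves the second claim. ∎

### C.3 Proof of Theorem 4.3

*Part 2.* For fixed $L$, multiplying $A$ and $B$ by $1+o(1)$ multiplies $\Phi^L(\mu^2)$ by $1+o(1)$. Hence, along the stated sequences and for $\beta\in\{0,\pm\beta_n\}$, Theorems 4.1 and 4.2 give
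$$T_L(0)-\beta\sqrt{\Phi^L(\mu^2)}\rightsquigarrow\mathcal N(0,1). \tag{C.2}$$
Moreover, $0\le1-\Phi^L(\mu^2)/\mathcal I^*\le(1-1/C)^L$. This proves the claims on size and power.

Under the additional leverage condition, every sequence in $\Theta_n$ satisfies Assumptions 1–3. Indeed, $\operatorname{Var}(\xi_g)=I+O(\beta_n)$ and $\beta_n\to0$. Also,
$$\|M_{[i]}\|^2+\|(QM)_{[i]}\|^2\le C(z_i^2+P_{ii})(\mu^2+A)(1+B)\to0$$
uniformly in $i$. Thus (C.2) holds uniformly over $\Theta_n$.

*Part 1.* The statistic $(z,Z)^\top(Y,X,H)$ is sufficient, and its law does not depend on $n$ or on the design. We may therefore assume the leverage condition in part 2. For example, let the columns of $(z,Z)$ be normalized indicators of $K+1$ disjoint, sufficiently large groups.

Let $\bar{\mathbb P}_\beta$ be the law of the data under the Gaussian prior of Appendix A. This prior gives $\Theta_n$ probability tending to one, so $\limsup\bar{\mathbb E}_0\phi_n\le\alpha$. It suffices to bound the average power under $\bar{\mathbb P}_{\pm\beta_n}$.

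By (C.2), we can choose $L_n\to\infty$ so slowly that $T=T_{L_n}(0)$ converges to $\mathcal N(0,1)$ under $\bar{\mathbb P}_0$ and to $\mathcal N(\pm\delta,1)$ under $\bar{\mathbb P}_{\pm\beta_n}$. We show that $T$ exhausts the available Kullback–Leibler divergence.

The law of $(X,H)$ does not depend on $\beta$. Its informative part is $\mathcal D=\mathcal D(\mu^2,1)$. The informative part of $Y$ is $\beta(\mu,\pi^\top)^\top$ plus standard Gaussian noise. The identity quoted in Section B.6 gives
$$\mathrm{KL}(\bar{\mathbb P}_\beta\,\|\,\bar{\mathbb P}_0)=\frac{\beta^2}2(\mu^2+A)-\mathsf I(\pi;Y\mid\mathcal D)=\frac12\int_0^{\beta^2}\big(\mu^2+R_1(\mu^2,1+r)\big)\,dr .$$
By Lemma A.7,
$$\mathrm{KL}(\bar{\mathbb P}_{\pm\beta_n}\,\|\,\bar{\mathbb P}_0)\le\delta^2/2+o(1). \tag{C.3}$$

For $m>0$, let $g_\pm(t)=\pm\delta\max\{-m,\min(t,m)\}-\delta^2/2$. Let $\mathbb Q_\pm$ have density proportional to $e^{g_\pm(T)}$ with respect to $\bar{\mathbb P}_0$. Then
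$$\mathrm{KL}(\bar{\mathbb P}_{\pm\beta_n}\,\|\,\mathbb Q_\pm)=\mathrm{KL}(\bar{\mathbb P}_{\pm\beta_n}\,\|\,\bar{\mathbb P}_0)-\bar{\mathbb E}_{\pm\beta_n}g_\pm(T)+\log\bar{\mathbb E}_0e^{g_\pm(T)} .$$
Let $n\to\infty$ and then $m\to\infty$. The expectation $\bar{\mathbb E}_{\pm\beta_n}g_\pm(T)$ tends to $\delta^2/2$, and the last term tends to zero. By (C.3), the left side tends to zero.

Put $\ell_m=(e^{g_+}+e^{g_-})/2$. By Pinsker's inequality, there are numbers $\epsilon_m\to0$ such that, for any $c>0$, the limit superior of the average power is at most
$$\limsup_n\bar{\mathbb E}_0[\phi_n\ell_m(T)]+\epsilon_m\le c\alpha+\mathbb E(\ell_m(\gamma)-c)_++\epsilon_m .$$
As $m\to\infty$, $\ell_m(t)$ increases to $\ell(t)=e^{-\delta^2/2}\cosh(\delta t)$. With $c=\ell(\sqrt{\mathbb C_\alpha})$, the right side tends to
$$\mathbb E\big[\ell(\gamma)\mathbf 1\{\gamma^2\ge\mathbb C_\alpha\}\big]=\mathbb P\big(\chi^2_1(\delta^2)\ge\mathbb C_\alpha\big).\qquad∎$$

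### C.4 Proof of Theorem 4.4

Condition (4.3) implies $B\to\infty$, (4.2) and $\mathcal I_c/\mu^2\to1$.

For $x$ in a bounded set, put $y=1+\psi_2(\mu^2x)$. Since $\mu^2B/J\to0$, we have $y=1+(1+o(1))B^2\mu^2x/J$. Hence $A^2y/(K\mu^2)=\lambda x+o(1)$ and $Ay/K=O(\mu^2/A)\to0$. It follows that
$$\Phi(\mu^2x)/\mu^2\to1+\lambda x$$
locally uniformly, which gives the limit of the iterates.

If $\lambda<1$, then $\Phi(\mu^2x)-\mu^2x$ is eventually positive for each $x<1/(1-\lambda)$ and eventually negative for each $x>1/(1-\lambda)$. This proves part 1.

For part 2, let $\mathcal L_\beta$ be the density of $\mathbb M_\beta$ with respect to the law under $\pi=0$. Let $(\tilde\pi,\tilde b)$ be an independent copy of $(\pi,b)$, and put $u=\pi^\top\tilde\pi$ and $v=b^\top\tilde b$. Gaussian integration gives
$$\mathbb E_{\pi=0}[\mathcal L_\beta\mathcal L_{\beta'}]=\mathbb E\,e^{u(1+\beta\beta'+v)} .$$

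The variables $u$ and $v$ are independent. Comparing their even moments with Gaussian moments shows that $\mathbb Ee^{tu}\le e^{t^2A^2/(2K)}$ and $\mathbb Ee^{tv}\le e^{t^2B^2/(2J)}$. Choose $p>1$ with $p^2\lambda<1$. For each fixed $c$,
$$\mathbb Ee^{pu(c+v)}\le\mathbb Ee^{p^2A^2(c+v)^2/(2K)}=\mathbb Ee^{p\gamma A(c+v)/\sqrt K}\le\mathbb E\exp\Big(\frac{pcA\gamma}{\sqrt K}+\frac{p^2A^2B^2}{2KJ}\gamma^2\Big)=O(1).$$
In particular, $\mathcal L_\beta$ is bounded in $L^2$, which implies contiguity.

Finally, $\mathbb Eu^2=A^2/K\to0$. So $e^{u(c+v)}-e^{uv}\to0$ in probability, and the $L^p$ bound gives convergence in $L^1$. Applying this with $c=1+\beta^2$, $1+\beta\beta'$ and $1+\beta'^2$ yields $\mathbb E_{\pi=0}(\mathcal L_\beta-\mathcal L_{\beta'})^2\to0$. The total variation distance therefore tends to zero. ∎
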